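\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\GCS}{\Gamma_{\mathrm{CS}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Counting Source Errors: A Short Proof of {CS-WCP} Coverage\\
with Uncertain Group Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence-set weighted conformal prediction (CS-WCP) builds prediction sets
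when group proportions change between calibration and deployment and have to be
estimated. Shihab and Afrin proved that its coverage is at least
$1-\alpha-\delta_w-\tau_A-\kappa$ by reducing the claim to the validity theorem
for weighted conformal prediction. We prove the same bound directly, in three
short paragraphs. We add one source record, bound the total weight of the
leave-one-out errors, and take expectations. Because the weights are never
normalized, the argument needs no weighted exchangeability, no distribution on
permutations, and no conditioning on the sample. It also allows the proportions
to be estimated from the calibration and test inputs. As a separate consequence
of the same count, we show that $\delta_w$ can be deleted from the bound under
the original independent design with an equally divided confidence budget.
\end{abstract}

\section{Introduction}
\label{sec:intro}

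Consider an LLM judge whose prediction sets are calibrated on one mixture of
tasks and used on another. If difficult tasks become more common, the sets miss
the true label too often. Weighting each calibration record by the
target-to-source ratio of its group corrects this, but the ratios are known only
through finite counts.

\citet{shihab2026} address the problem with CS-WCP, which keeps a label whenever
some ratio vector in a confidence rectangle keeps it. Their coverage proof
conditions on the rectangle being correct, constructs two auxiliary joint laws,
and applies the theorem of \citet{tibshirani2019} on weighted conformal
prediction (WCP) to one of them. That imported theorem supplies the term
$\alpha$. Its proof determines which record is the test record, in conditional
distribution, given the unordered sample.

Marginal coverage does not require this conditional distribution. Among any
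$n+1$ records, those rejected in a leave-one-out test carry at most an $\alpha$
fraction of the total weight. Written without a denominator, this is an
inequality between two sums. If all the records come from the source, the terms
within each sum have the same expectation. Taking expectations therefore bounds
the weighted source error by $\alpha$, and the target error exceeds the weighted
source error by at most the two shift penalties.

The paper contains two results. Theorem~\ref{thm:cswcp} is the coverage theorem
of \citet{shihab2026}, with the same constants and weaker independence
requirements. Its complete proof, in Appendix~\ref{app:main}, is our main
contribution. The only result it cites is that a Clopper--Pearson interval has
its nominal level. Proposition~\ref{prop:free} reuses the count to remove
$\delta_w$, and plays no part in the proof of the theorem. The method and the
bound in Theorem~\ref{thm:cswcp} belong to \citet{shihab2026}.

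\section{Related Work}
\label{sec:related}

\subsection{Proofs of weighted conformal validity}

\citet{tibshirani2019} derive WCP validity from weighted exchangeability.
\citet{barber2025} recover it from a general theorem about conditioning on
partial information, and \citet{li2026optimal} proves it by writing the joint
law as a mixture of weighted permutation kernels. The same $p$-value appeared
earlier in importance sampling. \citet[Theorem~2]{harrison2012} proves its
validity using a change of measure, permutations of the sample, and a
deterministic inequality for weighted ranks; see also the account of
\citet{nair2023}. Our Equation~\eqref{eq:count} is Harrison's inequality, which
we reprove in one line.

The averaging step also has precedents. With equal weights it is the usual proof
of split conformal validity \citep{vovk2005}. \citet{gibbs2025} average weighted
errors over exchangeable records to analyze a quantile-regression procedure, and
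\citet{meghrazi2026} pass to an all-source sample to validate a weighted
conformal e-value. We apply such an average to Harrison's inequality before
dividing by the total weight. Table~\ref{tab:scope} lists the constructions that
this avoids.

\begin{table}[t]
\centering
\small
\begin{tabularx}{\textwidth}{lX}
\toprule
Proof & How the error bound $\alpha$ is obtained \\
\midrule
\citet{tibshirani2019} & Compute the law of the test score given the unordered
sample, then take a weighted quantile. \\
\citet{barber2025} & Identify the conditional law of the ordered sample, then
apply a conditional test. \\
\citet{li2026optimal} & Construct weighted permutation kernels and a mixing
measure, then check each kernel. \\
\citet{harrison2012} & Change measure to a permutation-invariant sample, then
apply the weighted rank inequality. \\
\citet{shihab2026} & Condition on the confidence event, then invoke WCP validity
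under a pseudo-target joint law. \\
This paper & Take the expectation of the unnormalized rank inequality for
i.i.d.\ source records. \\
\bottomrule
\end{tabularx}
\caption{Routes to the term $\alpha$. The first four rows describe proofs for
known weights, each of which can serve as the input to the fifth.}
\label{tab:scope}
\end{table}

\subsection{Uncertain weights and finite groups}

Maximizing a $p$-value over a confidence set and adding the confidence error is
due to \citet{berger1994}, and our last step is their union bound. Recent
conformal methods based on confidence regions for weights include
\citet{jonkers2026} and \citet{li2026label}. Total-variation penalties for
inexact conformal weights appear in \citet{lei2021}.

\citet{bhattacharyya2024} show that, for finitely many groups, estimating the
weights costs much less coverage than the generic total-variation bound
suggests. Theirs is the closest work to Proposition~\ref{prop:free}, although
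their procedure pools within-group score distributions using the calibration
counts. Our proof of the proposition follows the classical idea of eliminating
nuisance parameters by fixing sufficient counts. We know of no earlier statement
of the proposition.

\section{Setting and Assumptions}
\label{sec:setting}

We use the notation of \citet{shihab2026}. The source and target laws are $P$
and $Q$ on $\calX\times\calY$, with $\calY$ finite, and
$\alpha,\delta_w\in(0,1)$. The score $S:\calX\times\calY\to\mathbb R$ and the
partition $A:\calX\to[G]$ are fixed and measurable. If they were learned from
independent data, all statements are conditional on those data.

A weight vector $v\in[0,\infty)^G$ is identified with the function
$v(x)=v_{A(x)}$. Given calibration records $(X_i,Y_i)_{i=1}^n$ with scores
$S_i=S(X_i,Y_i)$, put
\begin{equation}
\pi_y^v(x)=
\frac{v(x)+\sum_{i=1}^n v(X_i)\ind\{S_i\geq S(x,y)\}}
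{v(x)+\sum_{i=1}^n v(X_i)},
\qquad
\Gamma_v(x)=\{y:\pi_y^v(x)>\alpha\},
\label{eq:set}
\end{equation}
with $\Gamma_v(x)=\calY$ when the denominator is zero. The group masses and
their ratios are
\[
p_g=P\{A(X)=g\},\qquad q_g=Q\{A(X)=g\},\qquad r_g=q_g/p_g,
\]
where $0/0=0$.

\begin{assumption}[Overlap and sampling]
\label{ass:sampling}
If $q_g>0$, then $p_g>0$. The calibration records are i.i.d.\ from $P$, and the
test record $(X,Y)\sim Q$ is independent of them. The source ratio sample
consists of $m_P\geq1$ i.i.d.\ inputs from $P_X$, and the target ratio sample of
$m_Q\geq1$ i.i.d.\ inputs from $Q_X$.
\end{assumption}

The disjoint-sample design of \citet{shihab2026} satisfies this assumption.
Overlap gives $\E_P[r]=\sum_gq_g=1$, so $d\widetilde Q_X=r\,dP_X$ defines a
probability measure. Fix a version of $P_{Y\mid X}$ on all of $\calX$. The
partition penalty and the conditional-shift penalty are
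\[
\tau_A=\TV(Q_X,\widetilde Q_X),\qquad
\kappa=\E_{Q_X}\TV(Q_{Y\mid X},P_{Y\mid X}).
\]
Here $\TV(\mu,\nu)=\sup_{0\leq f\leq1}|\E_\mu f-\E_\nu f|$ is the usual
total-variation distance.

\section{Confidence-Set Weighted Conformal Prediction}
\label{sec:method}

\subsection{The ratio rectangle and its coverage}

For a count $k$ out of $m$, the Clopper--Pearson interval with one-sided errors
$\varepsilon_-$ and $\varepsilon_+$ is defined as follows. Its lower endpoint is
the $\varepsilon_-$ quantile of $\mathrm{Beta}(k,m+1-k)$, or $0$ if $k=0$. Its
upper endpoint is the $1-\varepsilon_+$ quantile of $\mathrm{Beta}(k+1,m-k)$, or
$1$ if $k=m$. For a binomial count, it misses the success probability with
probability at most $\varepsilon_-+\varepsilon_+$ \citep{clopper1934}.

From the ratio samples, form such intervals $[\ell_g^P,u_g^P]$ for $p_g$ and
$[\ell_g^Q,u_g^Q]$ for $q_g$, using any fixed errors with total at most
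$\delta_w$. The ratio rectangle and the CS-WCP set are
\[
\calW=\left\{v\in[0,\infty)^G:
\frac{\ell_g^Q}{u_g^P}\leq v_g\leq\frac{u_g^Q}{\ell_g^P}
\text{ for all }g\right\},
\qquad
\GCS(x)=\bigcup_{v\in\calW}\Gamma_v(x),
\]
with no upper constraint on $v_g$ when $\ell_g^P=0$.

\begin{theorem}[CS-WCP coverage]
\label{thm:cswcp}
Under Assumption~\ref{ass:sampling}, with probability taken over the ratio
samples, the calibration records, and the test record,
\[
\Prob\{Y\in\GCS(X)\}\geq1-\alpha-\delta_w-\tau_A-\kappa.
\]
\end{theorem}

By definition, $\kappa$ vanishes under covariate shift, and $\tau_A$ vanishes as
well when only the group proportions change. Tied scores, zero weights, and
unbounded rectangles are all allowed. So is dependence between the ratio samples
and the other data. For example, the calibration inputs may serve as the source
ratio sample, and the test input may belong to the target ratio sample.

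\subsection{Removing the confidence cost}

When the ratio samples are independent of the other data, the same count gives a
better bound. Let $N$ and $M$ be the vectors of group counts in the source and
target ratio samples, and let $\unit_g$ be the $g$th unit vector. For a test
input in group $g$, define a weight vector $V^g$ by
\begin{equation}
V^g_h=\frac{M_h+\ind\{h=g\}}{N_h+\ind\{h\neq g\}}
\quad\text{if }N_g\geq1,
\qquad
V^g=\unit_g\quad\text{if }N_g=0,
\label{eq:adjusted}
\end{equation}
and put $\widehat\Gamma(x)=\Gamma_{V^{A(x)}}(x)$.

\begin{proposition}[Coverage without $\delta_w$]
\label{prop:free}
In addition to Assumption~\ref{ass:sampling}, suppose that the two ratio
samples, the calibration sample, and the test record are mutually independent.
Then
\[
\Prob\{Y\in\widehat\Gamma(X)\}\geq1-\alpha-\tau_A-\kappa.
\]
If every one-sided Clopper--Pearson error is at most $1/e$, then
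$\widehat\Gamma(x)\subseteq\GCS(x)$ for all $x$, so $\GCS$ obeys the same bound.
\end{proposition}

An equally divided budget always meets the last condition, since
$\delta_w/(4G)<1/4<1/e$. Every allocation meets it when $\delta_w\leq1/e$.

\section*{Limitations}

The proof of Theorem~\ref{thm:cswcp} is simpler because it omits constructions
used in earlier proofs. Its remaining ingredients are known and are credited in
Section~\ref{sec:related}. It addresses marginal coverage, whereas the
weighted-exchangeability argument also describes validity given the unordered
sample. Proposition~\ref{prop:free} has a longer proof and needs independent
ratio samples. Neither result controls $\tau_A$, $\kappa$, or the size of the
prediction sets, and we report no experiments.

\section*{Ethical Considerations}

This work uses no data. Its guarantees are averages over the target population
and permit poor coverage on an individual group. They are not evidence that a
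judge treats groups fairly.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:cswcp}}
\label{app:main}

\begin{proof}
Fix a weight vector $v$ and let $f_v(x,y)=\Prob\{y\notin\Gamma_v(x)\}$, the
probability being over the calibration records. Add an independent source record
$(X_0,Y_0)$ with score $S_0$. Let $K$ be the set of $k\in\{0,\ldots,n\}$ for
which $\Gamma_v(X_k)$, calibrated on the other $n$ records, omits $Y_k$. If $K$
is nonempty, choose $j\in K$ with the smallest score. Then
\begin{equation}
\sum_{k\in K}v(X_k)
\;\leq\;\sum_{i=0}^n v(X_i)\ind\{S_i\geq S_j\}
\;\leq\;\alpha\sum_{i=0}^n v(X_i),
\label{eq:count}
\end{equation}
first by the choice of $j$ and then because $Y_j$ is omitted. The outer
inequality also holds when $K$ is empty. The records are i.i.d., so
$\E[v(X_k)\ind\{k\in K\}]=\E_P[vf_v]$ for every $k$. Taking expectations and
dividing by $n+1$ gives
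\begin{equation}
\E_P[vf_v]\leq\alpha\,\E_P[v].
\label{eq:source}
\end{equation}

For any measurable $f:\calX\times\calY\to[0,1]$, write
$\bar f(x)=\sum_yf(x,y)P(y\mid x)\in[0,1]$. The definitions of $\kappa$ and
$\tau_A$ give
\begin{equation}
\E_Q[f]\;\leq\;\kappa+\E_{Q_X}[\bar f]
\;\leq\;\kappa+\tau_A+\E_{\widetilde Q_X}[\bar f]
\;=\;\kappa+\tau_A+\E_P[rf].
\label{eq:transfer}
\end{equation}

Except with probability $\delta_w$ or less, all $2G$ intervals contain their
masses, in which case $r\in\calW$ and $\Gamma_r\subseteq\GCS$. Apply
\eqref{eq:transfer} to $f_r$ and \eqref{eq:source} to $r$. Since $\E_P[r]=1$,
\[
\Prob\{Y\notin\GCS(X)\}\;\leq\;\delta_w+\E_Q[f_r]
\;\leq\;\delta_w+\kappa+\tau_A+\alpha.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}

\begin{proof}
\emph{Coverage.}
Put $d_g(v)=\E_P[\ind\{A(X)=g\}(f_v(X,Y)-\alpha)]$. Equation~\eqref{eq:source}
says that
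\begin{equation}
\sum_gv_gd_g(v)\leq0\qquad\text{for every fixed }v\in[0,\infty)^G.
\label{eq:groupwise}
\end{equation}
Let $f(x,y)=\Prob\{y\notin\widehat\Gamma(x)\}$, now averaging over the ratio
samples as well. By independence, the miscoverage of $\widehat\Gamma$ is
$\E_Q[f]$, and
\begin{equation}
\E_P[rf]-\alpha=\sum_gr_g\,\E[d_g(V^g)].
\label{eq:excess}
\end{equation}
By \eqref{eq:transfer}, it suffices to show that this sum is at most zero.

Outcomes with $N_g=0$ contribute at most zero to the $g$th term, because
\eqref{eq:groupwise} gives $d_g(\unit_g)\leq0$. Index the other outcomes by
$a=M+\unit_g$ and $b=N-\unit_g$. Then $V^g$ is the vector $v^{a,b}$ with
coordinates $a_h/(b_h+1)$, which does not depend on $g$. For all nonnegative
integer vectors $a$ and $b$ with totals $m_Q+1$ and $m_P-1$, the multinomial
formula gives
\[
r_g\,\Prob\{M=a-\unit_g,\ N=b+\unit_g\}=c(a,b)\,v^{a,b}_g,
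\qquad
c(a,b)=m_Q!\,m_P!\prod_h\frac{q_h^{a_h}p_h^{b_h}}{a_h!\,b_h!}\geq0.
\]
Here $0^0=1$, and both sides of the identity vanish if $a_g=0$ or $q_g=0$.
Hence \eqref{eq:excess} is at most
\[
\sum_{a,b}c(a,b)\sum_gv^{a,b}_g\,d_g(v^{a,b}),
\]
which is at most zero by \eqref{eq:groupwise}.

\emph{Containment.}
We use Gr\"unbaum's inequality in the form given by \citet{lovasz2007}: a
log-concave probability density on $\mathbb R$ has mass at least $1/e$ on each
side of its mean. The two beta laws defining a Clopper--Pearson interval have
parameters at least one, so their densities are log-concave. Their means are
$k/(m+1)$ and $(k+1)/(m+1)$. When both one-sided errors are at most $1/e$, the
interval therefore contains both means. The endpoint conventions give the same
conclusion about these two numbers for $k=0$ and $k=m$.

Let $A(x)=g$. If $N_g\geq1$, it follows that for every $h$,
\[
\frac{M_h+\ind\{h=g\}}{m_Q+1}\in[\ell_h^Q,u_h^Q],
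\qquad
0<\frac{N_h+\ind\{h\neq g\}}{m_P+1}\in[\ell_h^P,u_h^P].
\]
Thus $\frac{m_P+1}{m_Q+1}V^g\in\calW$. Rescaling the weights does not change
\eqref{eq:set}, so $\widehat\Gamma(x)\subseteq\GCS(x)$.

If $N_g=0$, then $\ell_g^P=0$. For any $v\in\calW$ we have
$v+t\unit_g\in\calW$ for all $t\geq0$, and
$\pi_y^{v+t\unit_g}(x)\to\pi_y^{\unit_g}(x)$ as $t\to\infty$. A label in
$\widehat\Gamma(x)=\Gamma_{\unit_g}(x)$ has $\pi_y^{\unit_g}(x)>\alpha$, so it
belongs to $\Gamma_{v+t\unit_g}(x)\subseteq\GCS(x)$ for large $t$.
\end{proof}

\end{document}
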